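# Sharp Wasserstein Rates for Critically Damped Langevin Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Critically damped Langevin diffusions (CLDs) are generative models that perturb the data through an auxiliary velocity. Strasman et al. (2025) proved that the Euler–Maruyama sampler with step $h$ has Wasserstein discretization error $O(\sqrt h)$ for sufficiently regular data, for every level $\varepsilon\ge0$ of additional position noise. We determine the exact order of this error under weaker assumptions. For data in dimension $d$ with second moment $O(d)$ and Fisher information at most $\mathcal I\le\infty$, its worst case is of order
$$\sqrt d\,h+\min\{\varepsilon\sqrt{dh},\ \varepsilon^2h\sqrt{\mathcal I}\}.$$
In particular, the classical CLD ($\varepsilon=0$) converges at first order with constant steps, without early stopping or logarithmic loss, even for data with no density. We also give a scheme that calls the same network twice per step and has error $O(\sqrt d/N^2)$ after $N$ steps, under the same assumption on the data.

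## 1 Introduction

Sampling from a diffusion model costs at least one network evaluation per time step. The order of the discretization error, and its dependence on the dimension and on the regularity of the data, therefore govern the cost of generation.

**Score-based Generative Models (SGMs).** An SGM simulates the time reversal of a noising diffusion with a learned score [Song et al., 2021]. For elliptic noising, such as the Variance-Preserving (VP) process, the $\mathcal W_2$ error after $N$ steps is $\tilde O(\sqrt d/N)$ under convexity-type conditions. Existing results obtain this rate in one of two ways. They either assume a two-sided bound on the Hessian of the log-density [Koike, 2026; Zhang et al., 2026], or they shrink the steps near the data, stop early and lose logarithmic factors [Arsenyan et al., 2025; Stéphanovitch, 2026; Koike, 2026].

Beyond first order, Zhang et al. [2026] reach $\mathcal W_2$ accuracy $\delta$ in $\tilde O(\sqrt d\,\delta^{-2/3})$ Poisson midpoint steps, assuming in addition that the score is Lipschitz in time. More elaborate algorithms depend polylogarithmically on the accuracy, in other metrics and under other hypotheses [Gatmiry et al., 2026; F. Chen et al., 2026].

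**Critically-damped Langevin Diffusion (CLD).** Dockhorn et al. [2022] introduced CLD. Guarantees for it are available in total variation and relative entropy [S. Chen et al., 2023; Conforti et al., 2025], in Rényi divergence [Liu et al., 2026] and in averaged Fisher divergence [Z. Chen et al., 2026].

The only Wasserstein analysis that we know of is that of Strasman et al. [2025], who also introduced the position noise $\varepsilon$. Their Theorem 3.1 bounds the sampling error by
$$c_1e^{-c_2T}\mathcal W_2(\pi_{\rm data}\otimes\pi_v,\pi_\infty)+c_1\sigma^2M+c_1\sqrt h,\tag{1}$$
where $T$ is the horizon and $M$ is the score error. It assumes that the data law is a log-Lipschitz perturbation of a strongly log-concave law, has finite Fisher information and has a one-sided Lipschitz score.

**Contributions.** We improve (1) in three ways.

- For the same sampler, Theorem 3.1 replaces $\sqrt h$ by $h$ under the hypotheses of (1). The dependence on $d$, $\varepsilon$ and the Fisher information is explicit. The one-sided Lipschitz condition is removed, and for $\varepsilon=0$ so is the Fisher information condition.
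- Theorem 3.2 gives a matching lower bound, jointly in $d$, $h$, $\varepsilon$ and the Fisher information.
- Strasman et al. suggest that a higher-order integrator should give better rates. Theorem 3.3 provides one of order two, which reaches accuracy $\delta$ with $O(d^{1/4}\delta^{-1/2})$ network calls. It also applies to VP models, where it improves both exponents of Zhang et al. [2026] under weaker assumptions on the data.

## 2 Notation and Background

**Notation.** We write $\pi=\pi_{\rm data}$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean (or operator) norm and the Frobenius norm, and $\|Z\|_{L_2}=(\mathbb E\|Z\|^2)^{1/2}$. The letters $G,G',G_k$ denote standard Gaussian vectors, independent of everything introduced before them.

Vectors of $\mathbb R^2$, with canonical basis $e_1,e_2$, and $2\times2$ matrices act blockwise on $\mathbb R^{2d}$. Thus for $\ell\in\mathbb R^2$, $u=(u_1,u_2)\in\mathbb R^{2d}$ and $x\in\mathbb R^d$,
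$$\ell^\top u=\ell_1u_1+\ell_2u_2\in\mathbb R^d,\qquad \ell x=(\ell_1x,\ell_2x)\in\mathbb R^{2d}.$$
We set $D=d+\int\|x\|^2\pi(dx)$. The Fisher information of the data is $\mathcal I=\int\|\nabla\log p_{\rm data}\|^2d\pi$, with $\mathcal I=\infty$ if $\pi$ has no weakly differentiable density. We use the convention $0\cdot\infty=0$.

**Kinetic Ornstein–Uhlenbeck.** Fix $a,\sigma,v,\bar\varepsilon>0$ and let $\varepsilon\in[0,\bar\varepsilon]$. The forward process $U_t=(X_t,V_t)$ starts from $\pi\otimes\pi_v$, with $\pi_v=\mathcal N(0,v^2\mathbf I_d)$. It has drift $Au$ and diffusion matrix $\Sigma$, where
$$A=\begin{pmatrix}0&a^2\\-1&-2a\end{pmatrix},\qquad \Sigma=\begin{pmatrix}\varepsilon&0\\0&\sigma\end{pmatrix},\qquad e^{tA}=e^{-at}\begin{pmatrix}1+at&a^2t\\-t&1-at\end{pmatrix}.$$
Put $Q=\Sigma^2$. The stationary law is $\pi_\infty=\mathcal N(0,\mathsf C_\infty\otimes\mathbf I_d)$, where $A\mathsf C_\infty+\mathsf C_\infty A^\top+Q=0$. For $t>0$, let $p_t$ be the density of $U_t$ and let $\mathsf s_t=\nabla\log p_t$.

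By time reversal [Haussmann and Pardoux, 1986], a process with the same law is obtained from $U_T\sim p_T$ and an independent Brownian motion $B$ by solving
$$U_r=U_t+\int_r^tb_s(U_s)\,ds+\Sigma(B_{T-r}-B_{T-t}),\qquad b_t(u)=-Au+Q\,\mathsf s_t(u),\tag{2}$$
for $0<r\le t\le T$. It extends continuously to $r=0$. We use this realization and keep forward time as the index, so generation runs from $T$ down to $0$.

**Posterior laws.** For $\lambda>0$ and $y\in\mathbb R^d$, define
$$\pi_{\lambda,y}(dx)\propto e^{\langle y,x\rangle-\lambda\|x\|^2/2}\pi(dx),\qquad \mathsf m_\lambda(y)=\int x\,\pi_{\lambda,y}(dx).$$
Then $\pi_{\lambda,y}$ is the law of $X_0$ given $\lambda X_0+\sqrt\lambda G=y$. These are the measures of stochastic localization [Eldan, 2013; Montanari, 2023]. If $\psi$ is the score of $\pi*\mathcal N(0,\tau\mathbf I_d)$, differentiating under the integral gives
$$\psi(y)=\frac{\mathsf m_{1/\tau}(y/\tau)-y}{\tau},\qquad \nabla\psi(y)=-\frac{\mathbf I_d}{\tau}+\frac{\operatorname{Cov}(\pi_{1/\tau,y/\tau})}{\tau^2}.\tag{3}$$

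## 3 Wasserstein Convergence of CLDs

### 3.1 Motivation

Only one linear combination of position and velocity carries information about the data. Define
$$\Gamma_t=v^2e_2e_2^\top+\int_0^te^{-rA}Qe^{-rA^\top}dr,\qquad \gamma_t=\Gamma_t^{22},\qquad \zeta_t=-\Gamma_t^{12}/\gamma_t,$$
$$\ell_t^\top=(1,\zeta_t)e^{-tA},\qquad n_t^\top=(0,1)e^{-tA},\qquad \tau_t=(1,\zeta_t)\Gamma_t(1,\zeta_t)^\top .$$
Then $\ell_t^\top U_t$ equals $X_0$ plus Gaussian noise of variance $\tau_t$, and $n_t^\top U_t$ is independent noise (Lemma A.1). Writing $\psi_t$ for the score of $\pi*\mathcal N(0,\tau_t\mathbf I_d)$, we obtain
$$\mathsf s_t(u)=\ell_t\,\psi_t(\ell_t^\top u)-n_tn_t^\top u/\gamma_t.\tag{4}$$
This is a Gaussian sufficiency argument. Similar reductions appear in Holderrieth et al. [2025] and, for fractional diffusion models, in Knochenhauer [2026].

For small $t$, the variance $\tau_t$ is of order $\varepsilon^2t+t^3$. When $\varepsilon=0$, a uniform time grid is therefore a strongly graded grid of noise levels, which suits irregular data. The difficulty is stability. The Euler step does not preserve the decomposition exactly, and the Lipschitz constant of $b_t$ can be of order $t^{-2}$. We overcome this with a time-dependent norm in which the velocity has weight $t$.

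### 3.2 Settings: Dynamics and Backward Discretization

Let $h=T/N$ and $t_k=kh$, and let $s_\theta$ be the learned score. Starting from $\bar U_N\sim\pi_\infty$, the sampler computes
$$\bar U_{k-1}=\bar U_k+h\big(-A\bar U_k+Q\,s_\theta(t_k,\bar U_k)\big)+\sqrt h\,\Sigma G_k,\qquad k=N,\dots,1,\tag{5}$$
and returns the position $\bar X_0$ of $\bar U_0$. This is the sampler analyzed in (1). Writing it with the modified score, as Strasman et al. do, changes neither the iterates nor the score error.

### 3.3 Assumptions

**Regularity assumption.** We make a single assumption on the data.

**Assumption A.** There are $K\ge0$ and $\beta\in(0,1]$ such that, for all $\lambda>0$ and $y\in\mathbb R^d$,
$$\operatorname{Cov}(\pi_{\lambda,y})\preccurlyeq\kappa(\lambda)\mathbf I_d,\qquad \kappa(\lambda)=\frac1{1+\lambda}+\frac{K}{(1+\lambda)^{1+\beta}}.$$

Conditions of this type are used for elliptic models by Arsenyan et al. [2025] and Koike [2026]. Letting $\lambda\to0$ and applying Fatou's lemma gives $D\le(2+K)d+\|\mathbb EX_0\|^2<\infty$.

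The structural hypothesis of (1), called H2(i) there, is that $p_{\rm data}\propto e^{-V-H}$ with $\nabla^2V\succcurlyeq\alpha\mathbf I_d$, $\alpha>0$, and $H$ an $L$-Lipschitz function. For such laws, Theorem 1.3 of Brigati and Pedrotti [2024], read through (3), states that
$$\operatorname{Cov}(\pi_{\lambda,y})\preccurlyeq\Big(\frac1{\sqrt{\alpha+\lambda}}+\frac L{\alpha+\lambda}\Big)^2\mathbf I_d .$$
So H2(i) alone implies Assumption A, with $\beta=1/2$ and $K=K(\alpha,L)$. The weakly log-concave laws of Zhang et al. [2026] satisfy it with $\beta=1$; see Koike [2026, Section 3].

Assumption A is preserved, with the same constants, by products and by isometric embeddings into a larger space. It holds for point masses. It also holds for the uniform law on $[0,1]^d$ with $K=2$ and $\beta=1$, since each posterior coordinate has variance at most $\min\{1/4,1/\lambda\}$.

**Score approximation.** Let $M_k^x$ and $M_k^v$ be the $L_2$ norms of the position and velocity blocks of $\mathsf s_{t_k}(\bar U_k)-s_\theta(t_k,\bar U_k)$. Fix $a'\in(0,a)$ and put
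$$\mathcal M=\sum_{k=1}^Nh\,e^{-a't_k}\big(\varepsilon^2M_k^x+(t_k\wedge1)M_k^v\big).$$
In (1), all these errors are assumed to be at most $M$, in which case $\mathcal M\le(1+\bar\varepsilon^2)M/a'$. The weighted sum also stays bounded when the velocity error grows like $t^{-q}$ near zero, for any $q<2$.

**Constants.** The constants $c,C>0$, the thresholds in the theorems, and the constants implicit in $O(\cdot)$ and $\asymp$ depend only on $a,a',\sigma,v,\bar\varepsilon,K,\beta$. They do not depend on $d,h,T,\varepsilon$ or $\mathcal I$.

### 3.4 Main Results

**Theorem 3.1.** *Under Assumption A, there is $h_0>0$ such that, for all $\varepsilon\in[0,\bar\varepsilon]$, $h\le h_0$ and $T=Nh$,*
$$\mathcal W_2\big(\pi,\mathcal L(\bar X_0)\big)\le C\Big(e^{-2a'T}\mathcal W_2(\pi\otimes\pi_v,\pi_\infty)+\mathcal M+h\sqrt D+\min\big\{\varepsilon\sqrt{dh},\ \varepsilon^2h\sqrt{\mathcal I}\big\}\Big).$$

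*Proof.* Couple $U_T$ and $\bar U_N$ optimally, and drive (2) and (5) by the same Brownian motion. Proposition B.1 controls the propagation of errors and Lemma B.2 bounds the error made in one step. Lemma B.3 combines them. Its second inequality, at $k=0$, bounds $\|X_0-\bar X_0\|_{L_2}$ by the right-hand side above. ∎

Under the hypotheses of (1) we have $\mathcal I<\infty$, so the term $c_1\sqrt h$ improves to $Ch\sqrt{D+\varepsilon^4\mathcal I}$. For $\varepsilon=0$, the discretization error is $Ch\sqrt D$ for every law satisfying Assumption A.

The bound (1) is stated without a restriction on $h$. Our condition $h\le h_0$ keeps the constants independent of $T$: as $t\to\infty$, the Jacobian of the Euler map tends to a matrix with spectral radius $|1-ah|$.

**Theorem 3.2.** *There are $h_1>0$ and $\mathcal J_0<\infty$ with the following property. Let $d\ge1$, $\varepsilon\in[0,\bar\varepsilon]$, $\mathcal J\in[\mathcal J_0,\infty]$, $h\le h_1$ and $T=Nh\ge a^{-1}\log(1/h)$. Then there is a Gaussian law $\pi$, satisfying Assumption A with $K=0$, with $D\le3d$ and $\mathcal I\le\mathcal Jd$, for which (5) with the exact score satisfies*
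$$\mathcal W_2\big(\pi,\mathcal L(\bar X_0)\big)\ge c\sqrt d\,\Big(h+\min\big\{\varepsilon\sqrt h,\ \varepsilon^2h\sqrt{\mathcal J}\big\}\Big).$$

The proof is in Appendix C. Together, the two theorems identify the worst-case discretization error up to constants. It is of order $\sqrt d\,h$ exactly when
$$\varepsilon=O\big(\sqrt h\vee\mathcal J^{-1/4}\big).$$

The theorems also exhibit an advantage of the kinetic dynamics. The constant-step Euler sampler for the standard VP process ends by adding $\mathcal N(0,2h\mathbf I_d)$ noise. For a point mass its error is therefore at least $\sqrt{2dh}$, whatever the network. The classical CLD attains $O(h\sqrt D)$ on the whole class.

### 3.5 A Second-Order Scheme

By (2), (3) and Lemma A.1, the component $Y=\ell_t^\top U_t/\tau_t$ of the backward process is autonomous. In the clock $\lambda=1/\tau_t$ it solves $dY=\mathsf m_\lambda(Y)\,d\lambda+dW_\lambda$, and $Y/\lambda\to X_0$. We discretize this component.

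The CLD network provides its drift. Given $(\lambda,y)$, choose $t$ with $\tau_t=1/\lambda$, and $u$ with $\ell_t^\top u=y/\lambda$ and $n_t^\top u=\sqrt{\gamma_t}\,G'$. Set
$$\mathsf m^\theta_\lambda(y)=\frac y\lambda+\frac{\tau_t}{\dot\tau_t}\,\ell_t^\top Q\big(s_\theta(t,u)+n_tn_t^\top u/\gamma_t\big).\tag{6}$$
Lemma A.2 shows that this is well defined. It equals $\mathsf m_\lambda(y)$ when the score is exact, and it uses only the velocity score when $\varepsilon=0$.

Let $\lambda_k=((N+1-k)/k)^6$ for $1\le k\le N$, and let $\Delta_k=\lambda_{k-1}-\lambda_k$. Start from $\bar Y_N\sim\mathcal N(0,\lambda_N\mathbf I_d)$. For $k=N,\dots,2$, compute
$$\begin{aligned}m_k&=\mathsf m^\theta_{\lambda_k}(\bar Y_k),\\ m_k'&=\mathsf m^\theta_{\lambda_k+4\Delta_k/9}\Big(\bar Y_k+\tfrac49\Delta_km_k+\tfrac23\sqrt{\Delta_k}\,G_k\Big),\\ \bar Y_{k-1}&=\bar Y_k+\Delta_k\big(\tfrac14m_k+\tfrac34m_k'\big)+\sqrt{\Delta_k}\,G_k .\end{aligned}\tag{7}$$
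The output is $\bar Y_1/\lambda_1$.

**Theorem 3.3.** *Let Assumption A hold, and let $\varepsilon\in[0,\bar\varepsilon]$ and $N\ge2$. Suppose that $\|\Sigma(s_\theta(t,u)-\mathsf s_t(u))\|_{L_2}\le M$ at each of the $2N-2$ random queries made by (7). Then*
$$\mathcal W_2\big(\pi,\mathcal L(\bar Y_1/\lambda_1)\big)\le C\Big(\frac{\sqrt D}{N^2}+M\Big).$$

The proof is in Appendix D. It represents each exact transition by an ODE started from Gaussian noise, as in Holderrieth et al. [2025]. The scheme applies the Runge–Kutta method of Ralston [1962] to that ODE. Our contribution is the error analysis. Ralston's quadrature integrates the Hermite components of degree at most two exactly, and Assumption A controls the remainder with a factor of only $\sqrt d$.

## 4 Discussion

We have determined the worst-case Wasserstein error of the Euler CLD sampler and shown that order two is attainable with the same network. Position noise never improves the worst-case order, and it degrades it for irregular data. This is compatible with the gains that Strasman et al. observed for small $\varepsilon>0$, since we study neither the values of the constants nor the effect of $\varepsilon$ on training.

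Our constants grow exponentially with a power of $K$. As in (1), the score error is measured along the sampler. We do not claim that Theorem 3.3 is optimal among all algorithms, and it does not cover the Leapfrog integrator.

## References

- L. Ambrosio, N. Gigli, G. Savaré (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser.
- V. Arsenyan, E. Vardanyan, A. Dalalyan (2025). Assessing the quality of denoising diffusion models in Wasserstein distance: noisy score and optimal bounds. arXiv:2506.09681.
- N. Blachman (1965). The convolution inequality for entropy powers. *IEEE Trans. Inform. Theory* 11.
- G. Brigati, F. Pedrotti (2024). Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205.
- F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin (2026). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
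- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang (2023). Sampling is as easy as learning the score. arXiv:2209.11215.
- Y. Chen, R. Eldan (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*.
- Z. Chen, C. Jiang, Y. Wang (2026). First-order stationarity of reverse diffusions. arXiv:2609.31612.
- G. Conforti, A. Durmus, M. Gentiloni Silveri (2025). KL convergence guarantees for score diffusion models under minimal data assumptions. *SIAM J. Math. Data Sci.*
- T. Dockhorn, A. Vahdat, K. Kreis (2022). Score-based generative modeling with critically-damped Langevin diffusion. arXiv:2112.07068.
- R. Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.
- K. Gatmiry, S. Chen, A. Salim (2026). High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708.
- U. Haussmann, É. Pardoux (1986). Time reversal of diffusions. *Ann. Probab.* 14.
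- P. Holderrieth, U. Singer, T. Jaakkola, R. Chen, Y. Lipman, B. Karrer (2025). GLASS flows: transition sampling for alignment of flow and diffusion models. arXiv:2509.25170.
- C. Knochenhauer (2026). Brownian twins of fractional diffusion models. arXiv:2611.27802.
- Y. Koike (2026). Wasserstein bounds for denoising diffusion probabilistic models via the Föllmer process. arXiv:2605.18069.
- W. Liu, S. Mazuelas, G. Yu, R. Liao, L. Wang, Y. Shen (2026). Convergence of denoising diffusion probabilistic models: a Rényi divergence perspective. arXiv:2610.24984.
- G. Milstein, M. Tretyakov (2004). *Stochastic Numerics for Mathematical Physics*. Springer.
- A. Montanari (2023). Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
- A. Ralston (1962). Runge–Kutta methods with minimum error bounds. *Math. Comp.* 16.
- Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
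- A. Stéphanovitch (2026). Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065.
- S. Strasman, S. Surendran, C. Boyer, S. Le Corff, V. Lemaire, A. Ocello (2025). Wasserstein convergence of critically damped Langevin diffusions. arXiv:2511.02419.
- X. Zhang, C. Pang, X. Wang (2026). Enhanced convergence guarantees of score-based generative models in $\mathcal W_2$-distance beyond log-concavity. arXiv:2610.40308.

# Supplementary Material

## A Forward Process of Critically Damped Dynamics

Set
$$w_t=e^{tA}e_1,\quad \mathsf C_t=e^{tA}\Gamma_te^{tA^\top},\quad g_t=Q\ell_t,\quad \chi_t=\ell_t^\top Qn_t,\quad F_t=A+Qn_tn_t^\top/\gamma_t .$$
The vectors $e^{-rA}e_2=e^{ar}(-a^2r,1+ar)^\top$ are pairwise non-parallel. Hence $\Gamma_t\succ0$ and $\tau_t>0$ for $t>0$, including when $\varepsilon=0$. Note also that $\ell_t^\top w_t=1$ and $n_t^\top w_t=0$.

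**Lemma A.1.** *The vectors $X_0$, $\ell_t^\top U_t-X_0$ and $n_t^\top U_t$ are independent. The last two have laws $\mathcal N(0,\tau_t\mathbf I_d)$ and $\mathcal N(0,\gamma_t\mathbf I_d)$. Identity (4) holds, and*
$$b_t(u)=-F_tu+g_t\,\psi_t(\ell_t^\top u),\qquad \mathsf C_t^{-1}=\frac{\ell_t\ell_t^\top}{\tau_t}+\frac{n_tn_t^\top}{\gamma_t},\tag{8}$$
$$\dot\tau=\ell^\top Q\ell,\qquad \dot\gamma=n^\top Qn,\qquad \dot\ell=-F^\top\ell,\qquad \dot n=-F^\top n+(\dot\gamma/\gamma)\,n.\tag{9}$$
*In particular, $\chi^2\le\dot\tau\dot\gamma$ and $\mathsf C_t^{-1}w_t=\ell_t/\tau_t$.*

*Proof.* The vector $e^{-tA}U_t-e_1X_0$ is independent of $X_0$ and has law $\mathcal N(0,\Gamma_t\otimes\mathbf I_d)$. Since $(1,\zeta)\Gamma e_2=0$, the independence and the stated laws follow. The density $p_t$ therefore factorizes in the coordinates $(\ell_t^\top u,n_t^\top u)$, which gives (4) and (8).

Differentiating $(1,\zeta)\Gamma e_2=0$ gives $\dot\zeta=-\chi/\gamma$. Hence $\dot\ell=-A^\top\ell-\chi n/\gamma=-F^\top\ell$. Also $\dot n=-A^\top n$ and $\dot\gamma=n^\top Qn$. In the derivative of $\tau$, the terms containing $\dot\zeta$ vanish, again because $(1,\zeta)\Gamma e_2=0$. ∎

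**Lemma A.2.** *The following hold uniformly in $\varepsilon\in[0,\bar\varepsilon]$.*

*(i) On $[0,2]$, the functions $\ell,n,\gamma,1/\gamma,F$ and their first two derivatives are bounded by $C$. Moreover $\ell_0=e_1$, and for $0<t\le2$,*
$$\dot\tau_t\asymp\varepsilon^2+t^2,\qquad \tau_t\asymp t(\varepsilon^2+t^2),\qquad \|g_t\|\le C(\varepsilon^2+t)\le C\min\Big\{\sqrt{\tau_t/t},\ \tau_t/t^2\Big\}.\tag{10}$$

*(ii) For $t\ge1$, we have $\|\mathsf C_t^{-1}\|\le C$ and $\|\mathsf C_t^{-1}-\mathsf C_\infty^{-1}\|+\|\ell_t/\tau_t\|^2\le Ce^{-at}$.*

*(iii) For all $t>0$, we have $\tau_t\le C\dot\tau_t$. In particular, $\tau$ is an increasing bijection of $(0,\infty)$.*

*Proof.* (i) Since $\gamma_t\ge v^2$, all these functions are smooth in $(t,\varepsilon)$, and the bounds on their derivatives follow by compactness. We have
$$\dot\tau_t=\varepsilon^2\ell_{t,1}^2+\sigma^2\ell_{t,2}^2,\qquad \ell_{t,2}=e^{at}\big((1+at)\zeta_t-a^2t\big).$$
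As $\zeta_0=\dot\zeta_0=0$, we get $\ell_{t,1}=1+O(t)$ and $\ell_{t,2}=-a^2t+O(t^2)$. This proves the first estimate in (10) for small $t$.

By compactness, it remains to check that $\dot\tau_t>0$ for every $t>0$. For $\varepsilon>0$ this holds because $\ell_t\neq0$. For $\varepsilon=0$,
$$\zeta_t=\frac{\sigma^2\int_0^te^{2ar}a^2r(1+ar)\,dr}{v^2+\sigma^2\int_0^te^{2ar}(1+ar)^2\,dr}<\frac{a^2t}{1+at},$$
because $r\mapsto a^2r/(1+ar)$ is increasing. Thus $\ell_{t,2}\ne0$. The estimate on $\tau_t$ follows by integration, and that on $g_t$ from $g_t=(\varepsilon^2\ell_{t,1},\sigma^2\ell_{t,2})^\top$.

(ii) For $t\geq1$,
$$\mathsf C_t\succcurlyeq\sigma^2\int_0^1e^{rA}e_2e_2^\top e^{rA^\top}dr\succ0,\qquad \mathsf C_t-\mathsf C_\infty=e^{tA}(v^2e_2e_2^\top-\mathsf C_\infty)e^{tA^\top}.$$
Now use $\|e^{tA}\|^2\le Ce^{-at}$ and $\ell_t/\tau_t=\mathsf C_t^{-1}w_t$.

(iii) Lemma A.1 gives
$$\frac{\dot\tau_t}{\tau_t}=\frac{w_t^\top\mathsf C_t^{-1}Q\mathsf C_t^{-1}w_t}{w_t^\top\mathsf C_t^{-1}w_t}.$$
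As $t\to\infty$, the direction of $w_t$ tends to that of $(a,-1)^\top$, an eigenvector of $A$ with eigenvalue $-a$. Since $\mathsf C_\infty^{-1}Q\mathsf C_\infty^{-1}=-\mathsf C_\infty^{-1}A-A^\top\mathsf C_\infty^{-1}$, the ratio tends to $2a$, uniformly in $\varepsilon$. It is of order $1/t$ on $(0,2]$, and it is positive and continuous in between. ∎

Write $S_t=\mathsf s_t(U_t)$, $\xi_t=\psi_t(\ell_t^\top U_t)$ and $I_t=\mathbb E\|\xi_t\|^2$. Let $\mathbb E_t$ denote conditional expectation given $(U_T,\bar U_N)$ and $(B_s)_{s\le T-t}$.

**Lemma A.3.** *Suppose $D<\infty$. For $0<r\le t$,*
$$\mathbb E_tS_r=e^{(t-r)A^\top}S_t,\qquad \mathbb E_t\xi_r=\xi_t,\qquad \|\xi_r-\xi_t\|_{L_2}^2=I_r-I_t,\qquad I_t\le\min\{d/\tau_t,\mathcal I\}.\tag{11}$$
*Moreover, $\|U_t\|_{L_2}\le C\sqrt D$ for all $t$, and $\|S_t\|_{L_2}\le C\sqrt d$ for $t\ge1$. If $h\le1$ and $0\le t-h\le r\le t$, then*
$$\|\mathbb E_tU_r-U_t\|_{L_2}\le Ch\sqrt{D/(t\wedge1)},\qquad \|U_r-U_t\|_{L_2}\le C\sqrt{Dh}.\tag{12}$$

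*Proof.* The vector $U_t$ is $e^{(t-r)A}U_r$ plus noise independent of $U_r$. Differentiating the resulting convolution gives $S_t=e^{-(t-r)A^\top}\mathbb E[S_r\mid U_t]$, which is the score identity of Blachman [1965]. With the Markov property, this is the first claim.

Since $\xi_t=w_t^\top S_t$, the second claim follows, and the third is the orthogonality of martingale increments. Applying the same score identity to either summand of $X_0+\sqrt{\tau_t}G$ gives the bound on $I_t$. Applying it to the Gaussian summand of $U_t$ gives $\|S_t\|^2_{L_2}\le d\operatorname{Tr}\mathsf C_t^{-1}$.

The bound on $U_t$ holds because $w_t$ and $\mathsf C_t$ are bounded. Using (8) and (10) for $t\le1$, we obtain
$$\|b_t(U_t)\|_{L_2}\le C\sqrt{D/(t\wedge1)}.$$
This is integrable at zero, so (2) also holds at $r=0$. Finally, (12) follows from (2) and $\int_r^ts^{-1/2}ds\le2h/\sqrt t$. ∎

## B Proof of Theorem 3.1

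Throughout this appendix, Assumption A holds and $h\le1$. Let $k_*=N\wedge\lceil1/h\rceil$ and $\Phi_k(u)=u+hb_{t_k}(u)$. Steps with $k\le k_*$ lie in $[0,2]$, and the others lie in $[1,\infty)$.

### B.1 Propagation of the regularity assumption

By (3) and Assumption A,
$$-\tau_t^{-1}\mathbf I_d\preccurlyeq\nabla\psi_t\preccurlyeq K\tau_t^{\beta-1}\mathbf I_d.\tag{13}$$
In particular, $b_t$ is uniformly Lipschitz on compact time intervals away from zero, so (2) has a strong solution.

By (3), (4) and (8), the matrix $\nabla\mathsf s_t+\mathsf C_t^{-1}$ is the Kronecker product of $\ell_t\ell_t^\top/\tau_t^2$ with a posterior covariance. That covariance has norm at most $1+K$. Lemma A.2(ii) then gives
$$\|\nabla\mathsf s_t+\mathsf C_\infty^{-1}\|\le Ce^{-at},\qquad t\ge1.\tag{14}$$

By (10), we can fix a constant $\omega>0$ such that $\omega^2t^3\dot\gamma_t\le4\tau_t$ on $[0,2]$. For $t\in[0,2]$, define
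$$|u|_t^2=\|\ell_t^\top u\|^2+\omega^2t^2\|n_t^\top u\|^2,\qquad \|Z\|_t=(\mathbb E|Z|_t^2)^{1/2}.$$
The matrix with rows $\ell_t^\top,n_t^\top$ is bounded and has determinant $e^{2at}$, and $\ell_{t,2}=O(t)$. Therefore
$$ct\|u\|\le|u|_t\le C(\|u_1\|+t\|u_2\|),\qquad |u|_0=\|u_1\|.\tag{15}$$

**Proposition B.1 (Stability).**

*(i) There are $h_0\in(0,1]$ and an inner-product norm $|\cdot|_*\asymp\|\cdot\|$ such that, for $h\le h_0$ and $k>k_*$,*
$$|\Phi_k(u)-\Phi_k(\bar u)|_*\le e^{-a'h}(1+Che^{-at_k})\,|u-\bar u|_*.$$

*(ii) For $1\le k\le k_*$,*
$$|\Phi_k(u)-\Phi_k(\bar u)|_{t_{k-1}}\le\big(1+Ck^{-2}+Cht_k^{\beta-1}\big)\,|u-\bar u|_{t_k}.$$

*Proof.* (i) This part follows the choice of norm in Strasman et al. [2025]. The matrix $\tilde A=-A-Q\mathsf C_\infty^{-1}=\mathsf C_\infty A^\top\mathsf C_\infty^{-1}$ has $-a$ as its only eigenvalue. Put $a''=(a+a')/2$ and
$$|u|_*^2=\int_0^\infty e^{2a''r}\|e^{r\tilde A}u\|^2dr.$$
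This norm is equivalent to $\|\cdot\|$ uniformly in $\varepsilon$, and $\langle u,\tilde Au\rangle_*\le-a''|u|_*^2$. Hence $|(\mathbf I+h\tilde A)u|_*\le e^{-a'h}|u|_*$ for small $h$. By (14), $\nabla\Phi_k=\mathbf I+h\tilde A+O(he^{-at_k})$, which proves the claim.

(ii) *Step 1: the Euler step in moving coordinates.* Let $t=t_k$, so that $h/t=1/k$. Coefficients without a subscript are evaluated at $t$. Put $\delta=u-\bar u$, $y=\ell^\top\delta$ and $z=n^\top\delta$. By (8),
$$\delta':=\Phi_k(u)-\Phi_k(\bar u)=(\mathbf I-hF)\delta+h\,g\,Hy,$$
where $H$ is an average of $\nabla\psi_t$ along a segment. It is symmetric and satisfies (13), so $\|H\|\le C/\tau$. By (10),
$$\dot\tau\|H\|\le C/t,\qquad (\|g\|+|\chi|)\|H\|\le C/t^2.\tag{16}$$
Taylor's formula and (9) give
$$\ell_{t-h}^\top(\mathbf I-hF)=\ell^\top+O(h^2),\qquad \ell_{t-h}^\top g=\dot\tau+O(h\|g\|),\tag{17}$$
$$n_{t-h}^\top(\mathbf I-hF)=(1-h\dot\gamma/\gamma)n^\top+O(h^2),\qquad n_{t-h}^\top g=\chi+O(h\|g\|).$$
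By (15) and (16), both $h^2\|\delta\|$ and $h^2\|g\|\|Hy\|$ are $O(k^{-2}|\delta|_t)$. Consequently,
$$\begin{aligned}\ell_{t-h}^\top\delta'&=y+h\dot\tau Hy+O(k^{-2}|\delta|_t),\\ (t-h)\,n_{t-h}^\top\delta'&=tz+h\big(t\chi Hy-z-t(\dot\gamma/\gamma)z\big)+O(k^{-2}|\delta|_t).\end{aligned}$$

*Step 2: the quadratic form.* In both lines, the term proportional to $h$ is $O(k^{-1}|\delta|_t)$. We square, and discard the nonpositive term containing $\dot\gamma/\gamma$, to obtain
$$|\delta'|_{t-h}^2\le(1+Ck^{-2})|\delta|_t^2+2h\Big[\dot\tau\langle y,Hy\rangle+\omega^2\big(t^2\chi\langle z,Hy\rangle-t\|z\|^2\big)\Big].$$
Young's inequality, the bound $\chi^2\le\dot\tau\dot\gamma$ and the choice of $\omega$ give
$$\omega^2\big(t^2\chi\langle z,Hy\rangle-t\|z\|^2\big)\le\tfrac14\omega^2t^3\chi^2\|Hy\|^2\le\tau\dot\tau\|Hy\|^2.$$
The bracket is thus at most $\dot\tau\langle y,H(\mathbf I+\tau H)y\rangle$.

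By (13), negative eigenvalues of $H$ contribute nonpositively to $H(\mathbf I+\tau H)$, and positive ones contribute at most $K\tau^{\beta-1}(1+K\tau^\beta)$. Finally, $\dot\tau\tau^{\beta-1}\le C\tau^\beta/t\le Ct^{\beta-1}$ by (10). ∎

The products of the factors in (ii) are bounded, because
$$\sum_{k\le k_*}\big(k^{-2}+ht_k^{\beta-1}\big)\le 2+2^\beta/\beta.\tag{18}$$

### B.2 Proofs of the main results

Define the local error and the quantity $\mathcal E$ by
$$R_k=\int_{t_{k-1}}^{t_k}\big(b_r(U_r)-b_{t_k}(U_{t_k})\big)dr,\qquad \mathcal E=\min\{\varepsilon\sqrt{dh},\ \varepsilon^2h\sqrt{\mathcal I}\}.$$

**Lemma B.2 (Discretization error).**

*(i) For $k>k_*$, we have $\|\mathbb E_{t_k}R_k\|_{L_2}\le Ch^2\sqrt D$ and $\|R_k\|_{L_2}\le Ch^{3/2}\sqrt D$.*

*(ii) For $k\le k_*$, we have $\|\mathbb E_{t_k}R_k\|_{t_{k-1}}\le Ch^2\sqrt{D/t_k}$. Moreover,*
$$\sum_{k\le k_*}\|R_k\|_{t_{k-1}}^2\le C(h^2D+\mathcal E^2).$$

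*Proof.* Let $t=t_k$ and $r\in(t-h,t]$.

(i) The integrand equals
$$-A(U_r-U_t)+Q(S_r-\mathbb E_tS_r)+Q(e^{(t-r)A^\top}-\mathbf I)S_t.$$
The first term is controlled by (12). The third has $L_2$ norm at most $Ch\sqrt d$. The second is conditionally centered. Since conditional expectation is the best $L_2$ approximation, (14) gives
$$\|S_r-\mathbb E_tS_r\|_{L_2}\le\|\mathsf s_r(U_r)-\mathsf s_r(U_t)\|_{L_2}\le C\sqrt{Dh}.$$
Integrating in $r$ proves (i).

(ii) By (8), the integrand equals
$$-(F_r-F_t)U_r-F_t(U_r-U_t)+(g_r-g_t)\xi_t+g_r(\xi_r-\xi_t).\tag{19}$$
From $g_r=(\varepsilon^2\ell_{r,1},\sigma^2\ell_{r,2})^\top$ and (15), for every $x\in\mathbb R^d$,
$$|(g_r-g_t)x|_{t-h}\le Ch(\varepsilon^2+t)\|x\|,\qquad |g_rx|_{t-h}\le C\big(\varepsilon^2+t(t-h)\big)\|x\|.\tag{20}$$
By (10), (11) and (20), the third term of (19) has $\|\cdot\|_{t-h}$-norm at most $Ch\sqrt{d/t}$. With (12), it follows that the sum of the first three terms has norm at most $C\sqrt{Dh}$, and that its conditional expectation has norm at most $Ch\sqrt{D/t}$. The fourth term is conditionally centered. This proves the first claim.

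For the second claim, (11) and (20) give
$$\|R_1\|_0\le Ch^{3/2}\sqrt D+C\varepsilon^2\int_0^h\sqrt{I_r}\,dr,$$
$$\|R_k\|_{t_{k-1}}^2\le Ch^3D+Ch^2(\varepsilon^4+t_k^4)(I_{t_{k-1}}-I_{t_k}),\qquad k\ge2.$$
The function $I_r$ is nonincreasing, and $\varepsilon^2I_r\le\min\{Cd/r,\varepsilon^2\mathcal I\}$. Hence
$$\varepsilon^2h\sqrt{I_h}\le\varepsilon^2\int_0^h\sqrt{I_r}\,dr\le C\mathcal E.$$
This controls $R_1$ and the telescoping sum of the terms containing $\varepsilon^4$. For the other terms, summation by parts and $I_t\le Cd/t^3$ give
$$\sum_{k=2}^{k_*}t_k^4(I_{t_{k-1}}-I_{t_k})\le t_2^4I_h+\sum_{k=2}^{k_*-1}(t_{k+1}^4-t_k^4)I_{t_k}\le Cd\,hk_*\le Cd.\qquad∎$$

**Lemma B.3 (Total error).** *Couple $(U_T,\bar U_N)$ optimally and independently of $B$, and take $\sqrt h\,G_k=B_{T-t_{k-1}}-B_{T-t_k}$. Put*
$$\mathcal B=e^{-2a'T}\mathcal W_2(\pi\otimes\pi_v,\pi_\infty)+\mathcal M+h\sqrt D.$$
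*For $h\le h_0$,*
$$\|U_{t_{k_*}}-\bar U_{k_*}\|_{L_2}\le C\mathcal B,\qquad \max_{0\le k\le k_*}\|U_{t_k}-\bar U_k\|_{t_k}\le C(\mathcal B+\mathcal E).$$

*Proof.* We may assume $\mathcal M<\infty$. Subtracting (5) from (2) gives
$$\begin{aligned}U_{t_{k-1}}-\bar U_{k-1}={}&\big[\Phi_k(U_{t_k})-\Phi_k(\bar U_k)\big]+\big[R_k-\mathbb E_{t_k}R_k\big]\\&+\mathbb E_{t_k}R_k+hQ\big(\mathsf s_{t_k}(\bar U_k)-s_\theta(t_k,\bar U_k)\big).\end{aligned}$$
The two brackets are orthogonal in $L_2$ for every deterministic semi-inner product, and the second has norm at most that of $R_k$. We can therefore apply Lemma E.1.

*Steps $k>k_*$.* Use $|\cdot|_*$ and Proposition B.1(i). The product of the stability factors with indices $k_*+1,\dots,k$ is at most $Ce^{-a't_k}$. By Lemma B.2(i), we can take
$$\mathfrak f_k=Ch^{3/2}\sqrt D,\qquad \mathfrak b_k=Ch^2\sqrt D+Ch(\varepsilon^2M_k^x+M_k^v).$$
A synchronous coupling of forward processes bounds the initial error:
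$$\mathcal W_2(p_T,\pi_\infty)\le\|e^{TA}\|\,\mathcal W_2(\pi\otimes\pi_v,\pi_\infty)\le Ce^{-a'T}\mathcal W_2(\pi\otimes\pi_v,\pi_\infty).$$
Summing the geometric series proves the first inequality.

*Steps $k\le k_*$.* Use the norms $|\cdot|_{t_k}$. By (18), all products of stability factors are at most $C$. By (15) and Lemma B.2(ii), we can take
$$\mathfrak f_k=\|R_k\|_{t_{k-1}},\qquad \mathfrak b_k=Ch^2\sqrt{D/t_k}+Ch(\varepsilon^2M_k^x+t_kM_k^v).$$
Then $\sum\mathfrak f_k^2\le C(h^2D+\mathcal E^2)$ and $\sum\mathfrak b_k\le C(h\sqrt D+\mathcal M)$. The second inequality follows. ∎

## C Proof of Theorem 3.2

We use $\pi=\mathcal N(\mu,\rho^2\mathbf I_d)$ with $0<\rho\le1$ and $\|\mu\|^2\le d$. These laws satisfy Assumption A with $K=0$, and they have $D\le3d$ and $\mathcal I=d/\rho^2$. Their smoothed scores are $\psi_t(y)=-(y-\mu)/(\rho^2+\tau_t)$.

Take $a'=a/2$ and $h_1\le h_0\wedge e^{-2a}$, so that $t_*:=t_{k_*}\in[1,2]$. Since $e^{-aT}\le h$, Lemma B.3 gives, with $C$ independent of $\rho$,
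$$\|U_{t_*}-\bar U_{k_*}\|_{L_2}\le Ch\sqrt d,\qquad \max_{k\le k_*}\|U_{t_k}-\bar U_k\|_{t_k}\le C\sqrt{dh}.\tag{21}$$

**Step 1: the error in the mean.** Take $\|\mu\|^2=d$. The drift is affine:
$$b_t(u)=-Aw_t\mu+P_t(u-w_t\mu),\qquad P_t=-F_t-\frac{g_t\ell_t^\top}{\rho^2+\tau_t}.$$
Thus $\delta_k=\mathbb E\bar U_k-w_{t_k}\mu$ satisfies
$$\delta_{k-1}=(\mathbf I+hP_{t_k})\delta_k-\tfrac12h^2A^2w_{t_k}\mu+O(h^3\sqrt d).$$
By (21) and the discrete Grönwall lemma, $\delta_k=O_\rho(h\sqrt d)$ for $k\le k_*$. Here the subscript allows the constant to depend on $\rho$.

By (9), the vector $q_t=\ell_t/(\rho^2+\tau_t)$ solves $\dot q=P^\top q$. Hence $q_{t-h}^\top(\mathbf I+hP_t)=q_t^\top+O_\rho(h^2)$. Multiplying the recursion by $q_{t_{k-1}}^\top$ and summing yields
$$\frac{\mathbb E\bar X_0-\mu}{\rho^2}=q_{t_*}^\top\delta_{k_*}+\frac{h\mu}2\int_0^{t_*}\frac{-\ell_t^\top A^2w_t}{\rho^2+\tau_t}\,dt+O_\rho(h^2\sqrt d).$$
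The first term on the right has norm at most $Ch\sqrt d$, with $C$ independent of $\rho$.

We have $-\ell_t^\top A^2w_t=a^2+O(t)$ and $ct^3\le\tau_t\le Ct$. The integral is therefore at least $c\log(1/\rho)-C$. Fix $\rho=\rho_0$ small enough for this term to dominate the first, and then decrease $h_1$ to absorb the remainder. We obtain
$$\mathcal W_2(\pi,\mathcal L(\bar X_0))\ge\|\mathbb E\bar X_0-\mu\|\ge ch\sqrt d.\tag{22}$$
Set $\mathcal J_0=\rho_0^{-2}$. This settles the case $\varepsilon=0$.

**Step 2: choice of a narrow Gaussian.** Let $\varepsilon>0$ and $j=\max\{4,\lceil1/(\mathcal J\varepsilon^2h)\rceil\}$. Then
$$\varepsilon\sqrt{h/j}\ge\tfrac12\min\{\varepsilon\sqrt h,\ \varepsilon^2h\sqrt{\mathcal J}\}.$$
Let $\Lambda$ be a large constant, fixed at the end. If $\varepsilon\sqrt{h/j}\le\Lambda h$, the theorem follows from (22). Otherwise $t_j\le\varepsilon^2/\Lambda^2$, and we take $\mu=0$ and $\rho^2=j\varepsilon^2h\ge1/\mathcal J$.

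For $\Lambda$ large we have $\rho\le1$ and $t_j\le1$. Since $\ell_t=e_1+O(t)$, we also have
$$\varepsilon^2/2\le\ell_r^\top Q\ell_t\le2\varepsilon^2\qquad\text{for }r,t\le t_j.\tag{23}$$
Both the data law and the output law have independent, identically distributed, centered Gaussian coordinates. It therefore suffices to treat $d=1$ and multiply by $\sqrt d$.

**Step 3: a recursion for the standard deviation.** For $k\le k_*$, put
$$\bar r_k=\|\ell_{t_k}^\top\bar U_k\|_{L_2},\qquad r_k=\sqrt{\rho^2+\tau_{t_k}},$$
and for $k\geq1$, put
$$\vartheta_k=\frac{h\,\ell_{t_{k-1}}^\top Q\ell_{t_k}}{r_k^2},\qquad \phi_k(x)=\sqrt{(1-\vartheta_k)^2x^2+h\dot\tau_{t_{k-1}}}.$$
By (5) and (17),
$$\ell_{t_{k-1}}^\top\bar U_{k-1}=(1-\vartheta_k)\ell_{t_k}^\top\bar U_k+O(h^2)\bar U_k+\sqrt h\,\ell_{t_{k-1}}^\top\Sigma G_k.$$
By (15) and (21), $\|\bar U_k\|_{L_2}\le C(1+\sqrt h/t_k)\le C/\sqrt{t_k}$. Therefore
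$$\bar r_{k-1}\ge\phi_k(\bar r_k)-Ch^2/\sqrt{t_k}.$$

Next, $2\ell_{t_{k-1}}^\top Q\ell_{t_k}\le\dot\tau_{t_{k-1}}+\dot\tau_{t_k}$ and $\ddot\tau_t=2\dot\ell_t^\top g_t=O(\varepsilon^2+t)$. It follows that
$$\phi_k(r_k)^2\ge r_k^2-h\dot\tau_{t_k}+\vartheta_k^2r_k^2\ge r_{k-1}^2+\vartheta_k^2r_k^2-Ch^2(\varepsilon^2+t_k).$$
We have $r_{k-1}^2\ge c\tau_{t_k}$, by (10) if $k\ge2$ and by (23) if $k=1$. Using $\sqrt{(x-y)_+}\ge\sqrt x-y/\sqrt x$ and (10), we get
$$\phi_k(r_k)\ge r_{k-1}+\mathfrak g_k-Ch^2/\sqrt{t_k},\qquad \mathfrak g_k:=\sqrt{r_{k-1}^2+\vartheta_k^2r_k^2}-r_{k-1}\ge0.$$
Since $\phi_k$ is convex,
$$\bar r_{k-1}-r_{k-1}\ge\phi_k'(r_k)(\bar r_k-r_k)+\mathfrak g_k-Ch^2/\sqrt{t_k}.\tag{24}$$

**Step 4: conclusion.** By (10) and (17), $\vartheta_k$ is the sum of a number in $[0,C/k]$ and a term $O(k^{-2})$. Hence
$$0\le\phi_k'(r_k)\le|1-\vartheta_k|\le1+Ck^{-2},$$
and all products of these slopes are at most $C$.

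For $k\le j$, (23) gives
$$\rho^2\le r_k^2\le3\rho^2,\qquad \frac1{6j}\le\vartheta_k\le\frac2j,\qquad h\dot\tau_{t_{k-1}}\le\frac{2r_k^2}j.$$
Consequently $\mathfrak g_k\ge c\rho/j^2$ and $\phi_k'(r_k)\ge(1-2/j)^3$. Since $j\ge4$, products of slopes with indices at most $j$ are at least $2^{-12}$.

Finally, $|\bar r_{k_*}-r_{k_*}|\le Ch$ by (21). Iterating (24) gives
$$\mathcal W_2(\pi,\mathcal L(\bar X_0))\ge\bar r_0-\rho\ge c\rho/j-Ch=c\,\varepsilon\sqrt{h/j}-Ch.$$
The constants $c,C$ do not depend on $\Lambda$, and $\varepsilon\sqrt{h/j}>\Lambda h$. Taking $\Lambda$ large completes the proof. ∎

## D Proof of Theorem 3.3

### D.1 Propagation of the regularity assumption

Assumption A bounds $\nabla\mathsf m_\lambda=\operatorname{Cov}(\pi_{\lambda,\cdot})$. It also controls the next two derivatives. The proof uses variance conservation along stochastic localization [Eldan, 2013; Chen and Eldan, 2022], followed by the standard application of a Poincaré inequality to polynomials.

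**Proposition D.1.** *Let $P=e^{K/\beta}/(1+\lambda)$. For every $y$ and every unit vector $e\in\mathbb R^d$,*
$$\|\nabla\mathsf m_\lambda(y)\|\le P,\qquad \|\nabla^2\langle e,\mathsf m_\lambda\rangle(y)\|_F\le2P^{3/2},\qquad \|\nabla^3\langle e,\mathsf m_\lambda\rangle(y)\|_F\le6P^2.$$

*Proof.* *Step 1: a Poincaré inequality.* Let $X\sim\pi_{\lambda,y}$, which has all moments, and let $\phi$ be a polynomial. Observe $O_s=sX+W_s$, where $W$ is an independent Brownian motion. Given the observations up to time $s$, the law of $X$ is $\mu_s=\pi_{\lambda+s,y+O_s}$.

By the filtering equation, the martingale $\int\phi\,d\mu_s$ has quadratic variation $\int_0^s\|\operatorname{Cov}_{\mu_r}(X,\phi)\|^2dr$. So $\mathcal V(s)=\mathbb E\operatorname{Var}_{\mu_s}\phi$ satisfies
$$\mathcal V'(s)=-\mathbb E\|\operatorname{Cov}_{\mu_s}(X,\phi)\|^2\ge-\kappa(\lambda+s)\mathcal V(s).$$
Integrating gives $\mathcal V(0)\le P(1+\lambda+s)\mathcal V(s)$. On the other hand, as $s\to\infty$,
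$$\mathcal V(s)\le\mathbb E\big(\phi(X)-\phi(O_s/s)\big)^2=s^{-1}\big(\mathbb E\|\nabla\phi(X)\|^2+o(1)\big).$$
Hence $\operatorname{Var}\phi(X)\le P\,\mathbb E\|\nabla\phi(X)\|^2$. Taking $\phi$ linear proves the first bound.

*Step 2: cumulants.* The tensors $\nabla^2\mathsf m_\lambda$ and $\nabla^3\mathsf m_\lambda$ are the third and fourth cumulants of $X$. Let $Z=X-\mathbb EX$. For a symmetric matrix $\mathsf B$, Step 1 gives
$$\operatorname{Var}(Z^\top\mathsf BZ)\le4P\,\mathbb E\|\mathsf BZ\|^2\le4P^2\|\mathsf B\|_F^2.$$
Since $\langle\nabla^2\langle e,\mathsf m_\lambda\rangle,\mathsf B\rangle=\operatorname{Cov}(\langle e,Z\rangle,Z^\top\mathsf BZ)$, the second bound follows from the Cauchy–Schwarz inequality.

For a symmetric 3-tensor $\mathsf B$ with slices $\mathsf B_i$, put
$$\phi(z)=\sum_iz_i\big(z^\top\mathsf B_iz-3\,\mathbb E[Z^\top\mathsf B_iZ]\big).$$
Then $\langle\nabla^3\langle e,\mathsf m_\lambda\rangle,\mathsf B\rangle=\operatorname{Cov}(\langle e,Z\rangle,\phi(Z))$, and $\partial_i\phi(z)=3(z^\top\mathsf B_iz-\mathbb E[Z^\top\mathsf B_iZ])$. Therefore $\operatorname{Var}\phi(Z)\le36P^3\|\mathsf B\|_F^2$, which gives the third bound. ∎

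### D.2 Proofs of the main results

Let $\eta_k=\Delta_k/(1+\lambda_k)$. By convexity, $1+\lambda_k\ge2^{-5}((N+1)/k)^6$. The mean value theorem gives $\Delta_k\le6k^{-1}((N+1)/(k-1))^6$. Thus, for $2\le k\le N$,
$$(1+\lambda_k)^{-1}\le C(k/N)^6,\qquad \eta_k\le C/k,\qquad \lambda_{k-1}\le4^6\lambda_k.\tag{25}$$
Let $\Psi_k(y,G)$ denote the update (7) with the exact $\mathsf m$ in place of $\mathsf m^\theta$.

**Lemma D.2 (Discretization error).** *There is a measurable map $\mathcal T_k$ such that, for each $y$, the vector $\mathcal T_k(y,G)$ has the law of $y+\Delta_kX+\sqrt{\Delta_k}G$ with $X\sim\pi_{\lambda_k,y}$ independent of $G$. The difference $R=\mathcal T_k(y,G)-\Psi_k(y,G)$ satisfies*
$$\|R\|_{L_2}\le C\sqrt{d\Delta_k}\,\eta_k^2,\qquad \|\mathbb ER\|\le C\sqrt{d\Delta_k}\,\eta_k^{5/2}.$$

*Proof.* Drop the index $k$. Put $m=\mathsf m_\lambda(y)$ and $Z=\sqrt\Delta(X-m)$. For $s\in[0,1]$, define
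$$f(s,x)=\sqrt\Delta\,\big[\mathsf m_{\lambda+s\Delta}(y+s\Delta m+\sqrt\Delta\,x)-m\big].$$
Completing the square shows that $f(s,x)=\nabla_x\log\mathbb Ee^{\langle x,Z\rangle-s\|Z\|^2/2}$. Moreover $f(0,0)=0$, and
$$\Psi(y,G)=y+\Delta m+\sqrt\Delta\,\big(G+\tfrac34f(\tfrac49,\tfrac23G)\big).$$
Recall from (25) that $\eta\le C$. By Proposition D.1, for unit vectors $e$,
$$\|\nabla f\|\le C\eta,\qquad \|\nabla^2\langle e,f\rangle\|_F\le C\eta^{3/2},\qquad \|\nabla^3\langle e,f\rangle\|_F\le C\eta^2.\tag{26}$$

*Step 1: the field along a Brownian path.* The function $\mathbb Ee^{\langle x,Z\rangle-s\|Z\|^2/2}$ solves the backward heat equation. Hence
$$\partial_sf+\tfrac12\sum_i\partial_i^2f+(\nabla f)f=0.$$
For a Brownian motion $W$, put $f_s=f(s,W_s)$ and $H_s=\nabla f(s,W_s)$, a symmetric matrix. Itô's formula gives
$$df_s=H_s\,dW_s-H_sf_s\,ds,\qquad f_0=0.$$
By (26) and Grönwall's lemma,
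$$\|f_s\|_{L_2}\le C\eta\sqrt d,\qquad \|f_s-\mathbb E[f_1\mid W_s]\|_{L_2}\le\int_s^1\|H_rf_r\|_{L_2}\,dr\le C\eta^2\sqrt d.\tag{27}$$

The Gaussian Poincaré inequality and (26) give $\|(H_s-\mathbb EH_s)e\|_{L_2}\le C\eta^{3/2}$ for each unit vector $e$. Therefore $\|\mathbb E[(H_s-\mathbb EH_s)f_s]\|\le C\eta^{5/2}\sqrt d$. Since $\frac d{ds}\mathbb Ef_s=-\mathbb E[H_sf_s]$, Grönwall's lemma yields
$$\|\mathbb Ef_s\|\le C\eta^{5/2}\sqrt d.\tag{28}$$

*Step 2: the exact transition.* For $r\in[0,1]$, the laws of $G+rZ$ solve the continuity equation with velocity
$$\mathbb E[Z\mid G+rZ=x]=f(r^2,rx).$$
This field is continuous and uniformly Lipschitz in $x$, so these laws are transported by its flow [Ambrosio et al., 2008, Proposition 8.1.8]. That is, the solution of
$$\dot{\mathsf x}_r=f(r^2,r\mathsf x_r),\qquad \mathsf x_0=G,$$
satisfies $\mathcal L(\mathsf x_1)=\mathcal L(G+Z)$. Define $\mathcal T(y,G)=y+\Delta m+\sqrt\Delta\,\mathsf x_1$, which is continuous in $(y,G)$.

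By (26), (27) and Grönwall's lemma, $\|\mathsf x_r-G\|_{L_2}\le C\eta\sqrt d$. Using the Lipschitz bound once more,
$$\Big\|\mathsf x_1-G-\int_0^1f(r^2,rG)\,dr\Big\|_{L_2}\le C\eta^2\sqrt d.\tag{29}$$

*Step 3: quadrature.* Write $f(1,\cdot)=\sum_{i\ge0}\varphi_i$, where $\varphi_i$ is the Hermite component of degree $i$. By Mehler's formula,
$$\mathbb E[f_1\mid W_{r^2}=rx]=\sum_ir^i\varphi_i(x).$$
By (26),
$$\sum_{i\ge3}\|\varphi_i(G)\|_{L_2}^2\le\sum_ii(i-1)(i-2)\|\varphi_i(G)\|_{L_2}^2=\mathbb E\|\nabla^3f(1,G)\|_F^2\le C\eta^4d.$$
Together with (27), this gives, uniformly in $r\in[0,1]$,
$$\big\|f(r^2,rG)-\varphi_0-r\varphi_1(G)-r^2\varphi_2(G)\big\|_{L_2}\le C\eta^2\sqrt d.$$
The rule $\int_0^1p(r)\,dr=\frac14p(0)+\frac34p(\frac23)$ is exact for polynomials of degree at most two. Since $f(0,0)=0$, we conclude that
$$\Big\|\int_0^1f(r^2,rG)\,dr-\tfrac34f(\tfrac49,\tfrac23G)\Big\|_{L_2}\le C\eta^2\sqrt d.$$
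With (29), this proves the first bound.

Finally, $\mathbb E\mathsf x_1=0$, so $\mathbb ER=-\frac34\sqrt\Delta\,\mathbb Ef_{4/9}$. The second bound follows from (28). ∎

**Lemma D.3 (Stability and approximation error).** *Put $\varsigma_k=1+K(1+\lambda_k)^{-\beta}$. For every $G$, the map $y\mapsto\Psi_k(y,G)-y$ is $\eta_k\varsigma_k^2$-Lipschitz. Moreover,*
$$\|\bar Y_{k-1}-\Psi_k(\bar Y_k,G_k)\|_{L_2}\le CM\Delta_k/\sqrt{\lambda_k}.$$

*Proof.* Drop the index $k$. The Lipschitz constant is at most
$$\tfrac14\Delta\kappa(\lambda)+\tfrac34\Delta\,\kappa(\lambda+\tfrac49\Delta)\big(1+\tfrac49\Delta\kappa(\lambda)\big).$$
The first claim follows from
$$\Delta\kappa(\lambda)=\eta\varsigma,\qquad \Delta\kappa(\lambda+\tfrac49\Delta)\le\frac{\eta\varsigma}{1+4\eta/9},\qquad 1+\tfrac49\eta\varsigma\le\varsigma(1+\tfrac49\eta).$$

For the second, note that $\|\Sigma\ell_t\|=\sqrt{\dot\tau_t}$. By (6) and Lemma A.2(iii), each of the two calls in this step has $L_2$ error at most
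$$M\tau_t/\sqrt{\dot\tau_t}\le CM\sqrt{\tau_t}\le CM/\sqrt\lambda.$$
The error of the first call also displaces the argument of the second, by $4\Delta/9$ times that error. Since $\Delta\kappa(\lambda)\le C$, the effect of this displacement on $\mathsf m$ obeys the same bound. Multiplying by $\Delta$ finishes the proof. ∎

*Proof of Theorem 3.3.* Let $Y_N=\lambda_NX+\bar Y_N$, with $X\sim\pi$ independent of the sampler, and let $Y_{k-1}=\mathcal T_k(Y_k,G_k)$. By Bayes' formula and induction, $Y_k$ has the law of $\lambda_kX+\sqrt{\lambda_k}G$. Put
$$\mathfrak e_k=\frac{\|Y_k-\bar Y_k\|_{L_2}}{1+\lambda_k},\qquad R_k=\mathcal T_k(Y_k,G_k)-\Psi_k(Y_k,G_k).$$
Then $\mathfrak e_N\le\sqrt D\,N^{-6}$.

The centered error $R_k-\mathbb E[R_k\mid Y_k]$ is orthogonal to $Y_k-\bar Y_k$. Lemma D.3 therefore gives
$$\begin{aligned}\|Y_{k-1}-\bar Y_{k-1}\|_{L_2}\le{}&(1+\eta_k\varsigma_k^2)\sqrt{\|Y_k-\bar Y_k\|_{L_2}^2+\|R_k\|_{L_2}^2}\\&+\|\mathbb E[R_k\mid Y_k]\|_{L_2}+CM\Delta_k/\sqrt{\lambda_k}.\end{aligned}$$
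Divide by $1+\lambda_{k-1}=(1+\eta_k)(1+\lambda_k)$. By Lemma D.2 and (25), we obtain the recursion of Lemma E.1 with
$$L_k=\frac{1+\eta_k\varsigma_k^2}{1+\eta_k}\le1+\frac Ck\Big(\frac kN\Big)^{6\beta},\qquad \mathfrak f_k\le\frac{C\sqrt{dk}}{N^3},\qquad \mathfrak b_k\le\frac{C\sqrt d}{N^3}+CM\int_{\lambda_k}^{\lambda_{k-1}}\frac{d\lambda}{\sqrt\lambda\,(1+\lambda)}.$$
The products of the $L_k$ are bounded. Also $\sum\mathfrak f_k^2\le Cd/N^4$ and $\sum\mathfrak b_k\le C(\sqrt d/N^2+M)$. Thus $\mathfrak e_1\le C(\sqrt D/N^2+M)$.

Finally, $Y_1/\lambda_1$ has the law of $X+N^{-3}G$. Hence
$$\mathcal W_2\big(\pi,\mathcal L(\bar Y_1/\lambda_1)\big)\le\sqrt d\,N^{-3}+2\mathfrak e_1.\qquad∎$$

## E Technical Lemma

The following recursion expresses the classical separation of mean and mean-square local errors [Milstein and Tretyakov, 2004].

**Lemma E.1.** *Suppose that nonnegative numbers satisfy*
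$$\mathfrak e_{k-1}\le\sqrt{L_k^2\mathfrak e_k^2+\mathfrak f_k^2}+\mathfrak b_k,\qquad j<k\le n.$$
*Put $\Pi_k=\prod_{i=j+1}^kL_i$, with $\Pi_j=1$. Then*
$$\mathfrak e_j\le\Pi_n\mathfrak e_n+\Big(\sum_{k=j+1}^n\Pi_{k-1}^2\mathfrak f_k^2\Big)^{1/2}+\sum_{k=j+1}^n\Pi_{k-1}\mathfrak b_k.$$

*Proof.* If $\mathfrak e_k\le x+\sqrt y$ with $x,y\ge0$, the triangle inequality in $\mathbb R^2$ gives
$$\mathfrak e_{k-1}\le(L_kx+\mathfrak b_k)+\sqrt{L_k^2y+\mathfrak f_k^2}.$$
Apply this repeatedly, starting from $x=\mathfrak e_n$ and $y=0$. ∎
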